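# SPECTRAL COMPLEXITY BOUNDS FOR NONCONVEX ITERATIVELY REWEIGHTED MINIMIZATION WITH CO-COERCIVENESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of $(f_1,\nabla f_1)$ are needed to come within $\varepsilon/\rho$ of an $\varepsilon$-critical point of $f_1+f_2+h\circ g$. Here $\nabla f_1$ is co-coercive with a known matrix $L$, the constant $\rho$ bounds the curvature lost by reweighting, and auxiliary convex problems are solved exactly at no charge. Let $\Delta$ bound the initial gap, let $T=\rho\Delta/\varepsilon^2$, and let $\kappa$ be the least $k\ge1$ such that $L$ has at most $k$ eigenvalues above $\rho k^2$. We give a deterministic reweighted method that uses $O(\kappa T)$ evaluations, plus an additive term that is logarithmic in the large eigenvalues and independent of $\varepsilon$. We prove that every randomized method needs $\Omega(\kappa T)$ evaluations when $C\le T\le e^{\kappa/C}$, for an absolute constant $C$. The bounds match if also $T\ge\log(\|L\|/\rho)$. The same construction shows that the $\varepsilon^{-2}$ complexity of gradient descent on smooth nonconvex functions is already optimal in dimension $O(\log(1/\varepsilon))$.

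## 1. Introduction

This paper concerns the nonconvex and nonsmooth problem

$$\min_{x\in\mathbb R^n}F(x):=f_1(x)+f_2(x)+h(g(x)),\tag{1.1}$$

under four conditions:

- $f_1$ is convex and differentiable, and $\nabla f_1$ is co-coercive with a symmetric positive definite matrix $L$. The eigenvalues of $L$ are $\lambda_1\ge\dots\ge\lambda_n$, and we put $\lambda_{n+1}=0$.
- $f_2$ is proper, lower semicontinuous and convex. The coordinates of $g$ are finite and convex. On an open convex set containing the image of $g$, the function $h$ is concave and continuously differentiable, with $\nabla h\ge0$.
- There is $\rho>0$ such that, for all $x,u$,
$$h(g(x))+\langle\nabla h(g(x)),g(u)-g(x)\rangle\le h(g(u))+\tfrac\rho2\|u-x\|^2.\tag{1.2}$$
- A point $x^0$ and a number $\Delta\ge F(x^0)-\inf F$ are given.

Condition (1.2) holds if $g$ and $\nabla h$ are Lipschitz. It also holds, with $\rho=9/4$, for the logarithmic regularizer in the deblurring model of [13].

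Iteratively reweighted $\ell_1$ algorithms for (1.1) were developed in [5, 18, 21]. Their linearized version is slow when the Lipschitz constant of $\nabla f_1$ is large. Kang [13] therefore replaced this constant by the matrix $L$, proved convergence of the resulting algorithm GPL-IRL1, and observed a speedup in experiments. This leaves open how much the matrix can be worth. In the worst case, GPL-IRL1 itself still needs order $\lambda_1\Delta/\varepsilon^2$ steps (Remark 3.5).

We answer this question over an exponentially wide range of accuracies. Put

$$T=\frac{\rho\Delta}{\varepsilon^2},\qquad \kappa=\min\{k\ge1:\lambda_{k+1}\le\rho k^2\},$$

and let $\mathcal N$ be the number of evaluations of $(f_1,\nabla f_1)$ needed to find an $\varepsilon$-stationary point (Definition 2.2). We prove that, for an absolute constant $C$,

$$\mathcal N\asymp\kappa\,\frac{\rho\Delta}{\varepsilon^2}\qquad\text{whenever}\qquad\max\{C,\log(\lambda_1/\rho)\}\le T\le e^{\kappa/C}.\tag{1.3}$$

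In this range the number of large eigenvalues matters, but their size does not. For example, $\kappa\le\max\{r,\lceil\sqrt{\lambda_{r+1}/\rho}\,\rceil\}$ for every $r$, and $\kappa\le\lceil(\operatorname{tr}L/\rho)^{1/3}\rceil$. The upper bound holds for every $T$, up to an additive logarithmic term. It is attained by taking the step of GPL-IRL1 from suitably chosen points.

Accelerated proximal point methods need about $\sqrt{\lambda_1/\rho}\,T$ evaluations when $\lambda_1\ge\rho$ [6, 14]. Liu et al. [15] obtained a quantity equivalent to $\kappa$, up to logarithms, for strongly convex quadratics. Their nonquadratic results assume a Lipschitz Hessian. For convex problems, bounds in terms of $\operatorname{tr}L$ appear in [16] and bounds in terms of the dimension in [23]. Nesting an accelerated method inside a cutting plane method, as in [9], multiplies the two costs.

The lower bounds of Carmon et al. [7], and of Zhou and Gu [22] for linear-span methods, use a dimension polynomial in $1/\varepsilon$, so they do not apply when few eigenvalues are large. The sharp low-dimensional results of [4, 12], which follow Vavasis [20], concern the plane. Our construction reuses the same few directions exponentially many times. To our knowledge, the resulting lower bound is new even when $L$ is a multiple of the identity.

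Several ingredients are borrowed. The method adapts inscribed ellipsoids [19], the linear coupling form of Nesterov's acceleration [1], and the convexified cuts of nonconvex bundle methods [11]. Localization and acceleration were combined for convex problems in [3, 23]. The lower bound uses hidden paths as in [4, 20], smoothed maxima as in [10, 17], and a guessing argument in the spirit of [2]. The main new elements are a potential that survives changes of the proximal center and a multiscale valley that stays hidden in logarithmic dimension.

Section 2 collects preliminaries. Section 3 presents and analyzes the method, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Mathematical Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2=\langle Mx,x\rangle$ and $\log_+=\max\{\log,0\}$. Constants hidden in $O$, $\Omega$ and $\asymp$ are absolute.

**Definition 2.1.** The map $\nabla f_1$ is *co-coercive with $L$* if $\langle\nabla f_1(x)-\nabla f_1(u),x-u\rangle\ge\|\nabla f_1(x)-\nabla f_1(u)\|_{L^{-1}}^2$ for all $x,u$.

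By [13, Lemma 3.1], co-coerciveness implies

$$f_1(u)\le f_1(x)+\langle\nabla f_1(x),u-x\rangle+\tfrac12\|u-x\|_L^2.\tag{2.1}$$

By the Baillon–Haddad theorem, an $l$-Lipschitz gradient of a convex function is co-coercive with $lI$.

A function is *$\rho$-weakly convex* if adding $\frac\rho2\|\cdot\|^2$ makes it convex. By (1.2), the function $h\circ g+\frac\rho2\|\cdot\|^2$ is touched from below at every point by a convex function. Hence $F$ is $\rho$-weakly convex. We write $\partial$ for the usual subdifferential of a weakly convex function, and use the standard notion of near-stationarity for this class [8].

**Definition 2.2.** A point $x$ is *$\varepsilon$-stationary* if some $\hat x$ satisfies $\|x-\hat x\|\le\varepsilon/\rho$ and $\operatorname{dist}(0,\partial F(\hat x))\le\varepsilon$. A *method* knows $L,\rho,\Delta,\varepsilon,x^0,f_2,g,h$ and learns about $f_1$ only through evaluations of $(f_1,\nabla f_1)$. Its other computations are unrestricted. We denote by $\mathcal N$ the least number of evaluations with which some randomized method returns an $\varepsilon$-stationary point with probability at least $1/2$, on every instance with the given $L,\rho,\Delta$.

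We need the following standard facts on Moreau envelopes. Let $W$ be $\mu$-weakly convex and $G$-Lipschitz, and let $\alpha\ge2\mu$. Then $\overline W(Z)=\min_{Z'}\{W(Z')+\frac\alpha2\|Z-Z'\|^2\}$ is $2\mu$-weakly convex, has an $\alpha$-Lipschitz gradient, and lies between $W-G^2/(2\alpha)$ and $W$. The minimizer $Z'$ is unique, and

$$\nabla\overline W(Z)=\alpha(Z-Z')\in\partial W(Z'),\qquad\|Z-Z'\|\le G/\alpha.\tag{2.2}$$

For a square matrix $B$, let $E(w,B)=\{w+Be:\|e\|\le1\}$. This ellipsoid lies in the half-space $\langle\nu,\cdot\rangle\le b$ exactly when $\|B^T\nu\|\le b-\langle\nu,w\rangle$, which is a convex condition on $(w,B)$. The next lemma is a variant of the volume inequality behind [19].

**Lemma 2.3.** *Let a polyhedron $P$ contain $E(w,B)$ and $E(w',B')$, where $B,B'$ are invertible and $w\notin E(w',B')$. Put $e=(w-w')/2$. Then $P$ contains an ellipsoid $E(\frac{w+w'}2,B'')$ with*

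$$B''B''^T\preceq\tfrac12(BB^T+B'B'^T)+ee^T,\qquad(\det B'')^2\ge\tfrac98|\det B\det B'|.$$

*Proof.* Write $\Sigma=BB^T=AA^T$ and $\Sigma'=B'B'^T=AD^2A^T$ with $D=\operatorname{diag}(\delta_i)\succ0$, and put $G=ADA^T$. Then $G\preceq(\Sigma+\Sigma')/2$ and $\det G=|\det B\det B'|$. The Cauchy–Schwarz inequality gives $\|\nu\|_G^2\le\|\nu\|_\Sigma\|\nu\|_{\Sigma'}$ for all $\nu$.

Suppose a constraint of $P$ with normal $\nu$ has slacks $\sigma,\sigma'$ at $w,w'$. Its squared slack at the midpoint is

$$\sigma\sigma'+\langle\nu,e\rangle^2=\tfrac14(\sigma^2+2\sigma\sigma'+\sigma'^2).$$

Hence both $\Sigma_1=G+ee^T$ and $\Sigma_2=(\Sigma+2G+\Sigma')/4$ are feasible choices of $B''B''^T$. Both satisfy the first inequality of the lemma.

Choose $\nu\neq0$ with $2\langle\nu,e\rangle\ge\|\nu\|_{\Sigma'}$, and let $r=\|\nu\|_{\Sigma'}/\|\nu\|_\Sigma$. If $r\ge1/2$, then

$$\det\Sigma_1/\det G\ge1+\langle\nu,e\rangle^2/\|\nu\|_G^2\ge1+r/4\ge9/8.$$

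Otherwise some $\delta_i\le1/2$, and $\det\Sigma_2/\det G=\prod_i(1+\delta_i)^2/(4\delta_i)\ge9/8$. □

## 3. Proposed method

The step of GPL-IRL1 from a point $x$, in the metric $M$, is

$$p=\arg\min_u\Big\{\langle\nabla f_1(x),u\rangle+f_2(u)+\langle\nabla h(g(x)),g(u)\rangle+\tfrac12\|u-x\|_M^2\Big\}.\tag{3.1}$$

Besides a new point, it gives a global lower bound on $F$.

**Lemma 3.1.** *Let $M\succeq L$, $v=M(x-p)$ and $a=\|x-p\|_M^2$. For all $u$,*

$$F(u)\ge F(p)+\tfrac a2+\langle v,u-x\rangle-\tfrac\rho2\|u-x\|^2.$$

*Proof.* Let $R(u)$ be $f_2(u)$ plus the left side of (1.2). Then $R$ is convex and $v-\nabla f_1(x)\in\partial R(p)$. Thus

$$F(u)+\tfrac\rho2\|u-x\|^2\ge f_1(u)+R(u)\ge f_1(x)+\langle\nabla f_1(x),p-x\rangle+R(p)+\langle v,u-p\rangle.$$

By (2.1) and the concavity of $h$, the first three terms on the right sum to at least $F(p)-a/2$. The last term equals $\langle v,u-x\rangle+a$. □

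Replacing $F$ by $AF(\sigma\,\cdot)$ with $A,\sigma>0$ multiplies $L$ and $\rho$ by $A\sigma^2$, $\varepsilon$ by $A\sigma$, and $\Delta$ by $A$. It preserves $\kappa$, $T$ and $L/\rho$. We may therefore normalize so that

$$\rho=\tfrac12,\qquad\varepsilon=30\sqrt\kappa,\qquad\Delta=1800\,\kappa T.\tag{3.2}$$

Let $m=64\kappa^2$. Let $M$ have the eigenvectors of $L$ and the eigenvalues $\max\{\lambda_i,m\}$. Then $M-mI$ has rank at most $\kappa$.

The method stores its lower bounds in a polyhedron $P\subset\mathbb R^{n+1}$ that contains the epigraph of $F+\frac12\|\cdot\|^2$. It also keeps an incumbent $y$ and a proximal center $c$. For $w=(z,t)\in\mathbb R^n\times\mathbb R$, put $\Pi w=z$ and define

$$Q_c(u)=F(u)+\|u-c\|^2,\qquad\mu_c(w)=t-\tfrac12\|z\|^2+\|z-c\|^2,$$

$$\Psi_c(w,B)=\mu_c(w)+\tfrac12\|\Pi B\|_{\rm F}^2-\tfrac n2-\log|\det B|.$$

Here $\|\cdot\|_{\rm F}$ is the Frobenius norm. Both $E(w,B)$ and $\Psi_c$ depend on $B$ only through $BB^T$. We may thus take $B$ symmetric positive definite, and then line 2 below is a convex problem.

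---

**Algorithm 1** Reweighted algorithm with inscribed ellipsoids

1. Set $y=c=x^0$ and $P=\{(u,t):t\ge\ell_0(u)\}$, where $\ell_0(u)=F(x^0)-\Delta+\langle x^0,u-x^0\rangle+\frac12\|x^0\|^2$.
2. Minimize $\Psi_c(w,B)$ subject to $E(w,B)\subset P$. Write $w=(z,t)$ and $\gamma=Q_c(y)-\mu_c(w)$.
3. **If** $\gamma>140\kappa+\|y-c\|^2$:
   - take the step (3.1) from $x=y+(z-y)/\kappa$, obtaining $p,v,a$;
   - intersect $P$ with the epigraph of $\ell(u)=F(p)+\frac a2-\sqrt{ma}+\langle v+x,u-x\rangle+\frac12\|x\|^2$;
   - replace $y$ by $p$ if $Q_c(p)<Q_c(y)$, and in either case go to line 2.
4. **Else if** $\|y-c\|^2>\kappa$: set $c=y$ and go to line 2.
5. **Else** return $y$.

---

No cut is discarded when the center moves. The margin $\sqrt{ma}$ keeps $P$ thick, in the following sense.

**Lemma 3.2.** *If $F(u)<\infty$ and $\|\xi\|_M^2\le m$, then $P$ always contains the point $\big(u+\xi,\ F(u)+\frac12\|u\|^2+\langle u,\xi\rangle+1\big)$.*

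*Proof.* Each cut has slope $v+x$. By Lemma 3.1 it satisfies

$$\ell(u)\le F(u)+\tfrac12\|u\|^2-\tfrac14\|u-x\|^2-\sqrt{ma}.$$

This includes $\ell_0$, with $x=x^0$, $v=0$ and $a=0$. Now $\langle v,\xi\rangle\le\sqrt{ma}$. Since $\|\xi\|\le1$, we also have $\langle x-u,\xi\rangle\le\frac14\|u-x\|^2+1$. Adding the three inequalities proves the claim. □

Let $\Psi_c^*$ be the optimal value in line 2, and let $D=\log\det(M/m)$. Part (c) below is the key estimate, because its error depends on the rank of $M-mI$ and not on $D$.

**Lemma 3.3.** *A minimizer $(w,B)$ exists in line 2, and initially $\Psi_c^*\ge F(x^0)-\Delta$. Moreover:*

(a) *$\Psi_c^*\le Q_c(y)+2+D/2$.*

(b) *Every feasible $(w',B')$, with $z'=\Pi w'$, satisfies $\Psi_c(w',B')\ge\Psi_c^*+\frac12\|z'-z\|^2$. If $w\notin E(w',B')$, it also satisfies $\Psi_c(w',B')\ge\Psi_c^*+\log\frac98$.*

(c) *$\mu_c(w)+\frac12\|u-z\|^2\le Q_c(u)+3\kappa$ for all $u$.*

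*Proof.* For a feasible pair with $B$ invertible, let $\sigma=t-\ell_0(z)$, and let $b_1,\dots,b_n$ be the norms of the rows of $\Pi B$. Feasibility gives $\|B^T(x^0,-1)\|\le\sigma$. A row operation and Hadamard's inequality give $|\det B|\le\sigma\prod b_i$. Hence

$$\Psi_c\ge F(x^0)-\Delta+\|z-c\|^2-\tfrac12\|z-x^0\|^2+(\sigma-\log\sigma)+\sum_i\big(\tfrac12b_i^2-\tfrac12-\log b_i\big).$$

So the feasible sublevel sets are compact, and taking $c=x^0$ gives the initial bound. A feasible pair is exhibited in the proof of (a).

(a) Let $S=(mM^{-1})^{1/2}\preceq I$. Take the center $(y,F(y)+\frac12\|y\|^2+2)$ and the linear map $(e,e_0)\mapsto(Se,\langle y,Se\rangle+e_0)$. This pair is feasible by Lemma 3.2, and its value is at most $Q_c(y)+2-\log\det S$.

(b) The first claim holds because $\Psi_c-\frac12\|z\|^2$ is jointly convex for symmetric positive definite $B$. For the second, take the ellipsoid of Lemma 2.3. At the midpoint, $\mu_c$ lies below its average by $\frac12\|\Pi e\|^2$, which cancels the contribution of $ee^T$. Thus $\Psi_c^*\le\frac12(\Psi_c^*+\Psi_c(w',B'))-\frac12\log\frac98$.

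(c) The feasible set remains convex if we allow all square matrices, including singular ones. So the derivative of $\Psi_c$ at $(w,B)$ toward any such feasible pair is nonnegative. Toward $(w,B(I-ee^T))$, with $\|e\|=1$, this derivative is $1-\|\Pi Be\|^2$. Hence $\Pi B$ has operator norm at most one.

Let $\Pi_0$ be the orthogonal projection onto $\ker(M-mI)$. For $u$ with $F(u)<\infty$, put

$$w'=(u,F(u)+\tfrac12\|u\|^2+1),\qquad H(\xi,\xi_0)=(\Pi_0\xi,\langle u,\Pi_0\xi\rangle).$$

The pair $(w',HB)$ is feasible by Lemma 3.2. In its direction,

- the derivative of $\mu_c$ is $Q_c(u)+1-\mu_c(w)-\frac12\|u-z\|^2$;
- the derivative of $\frac12\|\Pi B\|_{\rm F}^2$ is $-\|(I-\Pi_0)\Pi B\|_{\rm F}^2\le0$;
- the derivative of $-\log|\det B|$ is $n+1-\operatorname{tr}H\le\kappa+1$.

Their sum is nonnegative, and $\kappa+2\le3\kappa$. □

**Theorem 3.4.** *Under the four conditions of Section 1, Algorithm 1 returns an $\varepsilon$-stationary point after*

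$$O\Big(1+\kappa\,\frac{\rho\Delta}{\varepsilon^2}+\sum_{i=1}^{\kappa}\log_+\frac{\lambda_i}{\rho\kappa^2}\Big)$$

*steps (3.1) and evaluations of $(f_1,\nabla f_1)$.*

*Proof.* We follow the potential $\Gamma=Q_c(y)-\Psi_c^*$. By Lemma 3.3, it starts at most at $\Delta$ and never falls below $-2-D/2$. Part (c) with $u=y$ gives

$$\|y-z\|^2\le2(\gamma+3\kappa).\tag{3.3}$$

*Line 3 lowers $\Gamma$ by at least $\log\frac98$.* In this line $Q_c(y)$ cannot increase and $\Psi_c^*$ cannot decrease. If $w$ violates the new cut, the claim follows from Lemma 3.3(b).

Suppose instead that $t\ge\ell(z)$. The function

$$q(u)=F(p)+\tfrac a2+\langle v,u-x\rangle-\tfrac12\|u-x\|^2+\|u-c\|^2$$

is convex, lies below $Q_c$, and satisfies $q(z)\le\mu_c(w)+\sqrt{ma}$. Hence

$$q(x)\le Q_c(y)-\gamma/\kappa+8\sqrt a\le Q_c(y)-\gamma/\kappa+a/4+64.$$

On the other hand, $\|p-x\|^2\le a/m$ gives $\|p-c\|^2\le(1+8/m)\|x-c\|^2+a/4$. Therefore $q(x)\ge Q_c(p)+a/4-\|x-c\|^2/(8\kappa^2)$. By (3.3), $\|x-c\|^2\le2\|y-c\|^2+4\gamma+12\kappa$. Combining these inequalities with the test in line 3, we obtain

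$$Q_c(y)-Q_c(p)\ge\frac{\gamma}{2\kappa}-\frac{\|y-c\|^2}{4\kappa}-66\ge4.$$

*Line 4 raises $\Gamma$ by at most $36\Delta$ in total.* Let $r=\|y-c\|$, so that $r^2>\kappa$ and $\gamma\le141r^2$. Then (3.3) gives $\|y-z\|\le17r$. For each feasible $(w',B')$, Lemma 3.3(b) yields

$$\begin{aligned}\Psi_y(w',B')&=\Psi_c(w',B')-2\langle z'-y,y-c\rangle-r^2\\&\ge\Psi_c^*+\tfrac12\|z'-z\|^2-2r\|z'-z\|-35r^2\ \ge\ \Psi_c^*-37r^2.\end{aligned}$$

So the update lowers $Q_c(y)$ by $r^2$ and raises $\Gamma$ by at most $36r^2$. Over the whole run, $Q_c(y)$ is nonincreasing and drops by at most $\Delta$. This proves the claim, and shows that line 4 is executed finitely often.

Consequently line 3 is executed at most $9(37\Delta+2+D/2)$ times, with two evaluations each. By (3.2), this is the stated bound.

At termination, $\|y-c\|\le\sqrt\kappa$ and $\gamma\le141\kappa$. Lemma 3.3(c) gives $Q_c(y)\le\min Q_c+144\kappa$. Since $Q_c$ is $\frac32$-strongly convex, its minimizer $\hat x$ satisfies $\|y-\hat x\|\le14\sqrt\kappa\le\varepsilon/\rho$. Finally, $2(c-\hat x)\in\partial F(\hat x)$ has norm at most $30\sqrt\kappa=\varepsilon$. □

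**Remark 3.5.** The choice of the points $x$ is essential. Consider GPL-IRL1 with any metric $\bar L$ allowed in [13], that is, with $2\bar L\succ L$. Let $e$ be a unit eigenvector for its largest eigenvalue $\bar\lambda>\lambda_1/2$. Take $f_1=0$, $h=0$, $x^0=0$ and $f_2(x)=\|2\varepsilon x-\Delta e\|$. Each step advances at most $2\varepsilon/\bar\lambda$ along $e$. For $T\ge4$, reaching an $\varepsilon$-stationary point therefore takes at least $\lambda_1\Delta/(16\varepsilon^2)$ steps.

## 4. Lower bound

The notation of this section is independent of Section 3. We construct a descending valley with $N$ hidden turns. We then add a lock at each turn, so that finding the next direction takes order $K$ evaluations.

A deep valley of bounded curvature must be wide, and a wide valley is easy to follow. We avoid this by arranging the turns in a tree. A passage of level $j$ has length and width of order $b^j$, and depth $O((2b)^j)$ relative to its parent. Both the curvatures and the relative lengths are then summable over the levels.

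Fix $b=1000$, $\theta=1/30$, $\delta=10^{-3}$ and $\eta=10^{-6}$. Let $K,J\ge1$ and $q\ge2$ be integers, and put $d=Kq$. Number the nodes of the complete $2b$-ary tree of height $J$ as $0,1,\dots,N$ in depth-first preorder. Let $\pi(t)$ be the parent of $t$, and let $j(t)$ be its level, with leaves at level $0$. Let $\mathcal P(t)$ be the path from the root to $t$, with the root removed.

Given unit vectors $u_1,\dots,u_N\in\{\pm d^{-1/2}\}^d$, put $s_0=0$, $c_0=0$ and

$$r_t=b^{j(t)+1},\qquad s_t=s_{t-1}+r_t,\qquad c_t=c_{\pi(t)}+r_tu_t.$$

The sum of $r_t$ over the proper descendants of a node of level $j$ is at most $(2b)^{j+1}$. In particular $s_N=O(N)$. Also,

$$\|c_t-c_a\|\le2r_a/b\quad\text{if $t$ lies in the subtree of $a$.}\tag{4.1}$$

We use three functions of one variable. Let $S(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $\chi(x)=1-S(x-1)$. Let $V(x)$ be $0$ for $x\le0$, $x^2/\delta$ on $[0,\delta]$, and $2x-\delta$ for $x\ge\delta$. Direct calculation gives

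$$xS'\le2S,\qquad xV'\le2V,\qquad S'\ge S\ \text{ wherever }S\le3/4.\tag{4.2}$$

For $t\ge1$ and $\tau=s-s_{t-1}\ge0$, put $\beta=1-(1-\tau/r_t)_+^2$. Define a radius, a center and a tube in the variables $(s,y)\in\mathbb R\times\mathbb R^d$ by

$$R_t(s)=1+(r_t-1)\beta,\qquad\gamma_t(s)=(1-\beta)c_{t-1}+\beta c_{\pi(t)}+R_t(s)u_t,$$

$$\chi_t(s,y)=\chi\Big(\frac{\|y-\gamma_t(s)\|}{\theta R_t(s)}\Big).$$

The center starts at $c_{t-1}+u_t$. For $s\ge s_t$ we have $\gamma_t=c_t$ and $R_t=r_t$. For $0\le\tau\le r_t$, (4.1) gives

$$\max\{1,\tau\}\le R_t\le1+2\tau,\quad|R_t'|\le2,\quad\|\gamma_t'\|\le6,\quad|R_t''|+\|\gamma_t''\|\le8/R_t.\tag{4.3}$$

Next we define the depth $A_t$ of each tube. Let $t^*$ be the last node in the subtree of $t$, and put

$$D_t(s)=V(s-s_{\pi(t)})-V(s-s_t),\qquad\omega_t(s)=1-S\big(b(s-s_{t^*})/r_t\big),$$

$$A_t(s)=\begin{cases}0,&s\le s_{t-1},\\ V(s)-\sum_{a\in\mathcal P(t-1)}\omega_a(s)D_a(s),&s_{t-1}\le s\le s_t,\\ \omega_t(s)D_t(s),&s\ge s_t.\end{cases}$$

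Thus a tube fades out once its subtree has been traversed. The valley is

$$\psi(s,y)=-s+V(s)-\sum_{t=1}^NA_t(s)\chi_t(s,y)+\tfrac12(\|y\|-\theta r_0)_+^2,$$

where the $t$-th summand is zero for $s\le s_{t-1}$.

**Lemma 4.1.** (a) *The function $\psi$ has an $O(1)$-Lipschitz gradient, $\psi(0)=0$, and*
$$\psi(s,y)\ge-s_N-\delta+|s-s_N|+\tfrac12(\|y\|-\theta r_0)_+^2.$$

(b) *If $\|\nabla\psi(s,y)\|<\delta$, then $0\le s-s_{t-1}<\delta$ and $\|y-c_{t-1}\|<2\theta r_{t-1}$ for some $1\le t\le N+1$. If $t\le N$, then also $\|y-\gamma_t(s)\|>\theta$ and*
$$\nabla_y\psi=\alpha(y-c_{t-1})+\alpha'(y-\gamma_t(s)),\qquad\alpha,\alpha'\ge0,$$
*where $\alpha=0$ if $\|y-c_{t-1}\|<3$, and $\alpha'=0$ otherwise.*

*Proof.* For $s\le0$ we have $\partial_s\psi=-1$ and the claims are immediate. Consider the slab $s_{t-1}\le s<s_t$, with $\tau=s-s_{t-1}$. For $t=N+1$ we set $s_t=\infty$ and $\chi_t=A_t=0$.

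Whenever $a^*=k-1$ with $k\le N$, the preorder gives $r_a\le r_k$, so $\omega_a$ has vanished before $s_k$. Hence only $t$ and the nodes of $\mathcal P(t-1)$ contribute on this slab.

For $t\le N$, each $a\in\mathcal P(t-1)$ is of one of two kinds. Either it is an ancestor of $t$, in which case $\omega_a=1$ and $\tau\le r_a/b$, or $1-\omega_a=S(b\tau/r_a)$. Telescoping gives

$$A_t=V(\tau)+\sum_{a\in\mathcal P(t-1)}(1-\omega_a)D_a\ge0.\tag{4.4}$$

It follows that $A_t=A_t'=0$ at $s_{t-1}$, and that $A_t=V(s-s_{\pi(t)})$ just before $s_t$. So $\psi$ is $C^1$.

(a) For $a\in\mathcal P(t-1)$ of level $j$ we have $0\le D_a\le2(s_a-s_{\pi(a)})=O((2b)^j)$. Moreover $D_a'=0$ unless $a=t-1$ and $\tau<\delta$. The factors $\omega_a$ and $\chi_a$ vary on scales of order $b^j$. So the second derivatives of $\omega_aD_a$ and $\omega_aD_a\chi_a$ are $O((2/b)^j)$ for $a\ne t-1$, and $O(1)$ for $a=t-1$. These bounds sum to $O(1)$.

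In particular $A_t''=O(1)$, so $A_t'=O(\tau)$ and $A_t=O(\tau^2)$. By (4.3), the first and second derivatives of $\chi_t$ are $O(1/R_t)$ and $O(1/R_t^2)$. Hence $A_t\chi_t$ also has bounded second derivatives almost everywhere. The lower bound on $\psi$ follows by replacing every $\chi_a$ by $1$.

(b) First suppose $\chi_t(s,y)=0$. The other contributing tubes do not move with $s$, and $\omega_a'\le0$. Thus

$$\partial_s\psi\ge-1+V'(s)-\sum_{a\in\mathcal P(t-1)}\omega_a\chi_aD_a'.$$

The right side equals $1$ unless $\tau<\delta$ and either $t=1$ or $\chi_{t-1}>0$. When $t=1$, the last term of $\psi$ excludes $\|y\|\ge2\theta r_0$. So the point has the asserted location.

Now suppose $\chi_t(s,y)>0$. By (4.3), $\|y-c_{t-1}\|\le2+7\tau$. Let $a$ be the root or a node of $\mathcal P(t-1)$. If $\tau\le r_a/b$, then (4.1) gives $\|y-c_a\|\le11r_a/b<\theta r_a$. Otherwise $a$ is not an ancestor of $t$, and $\omega_a=0$. Hence, locally in the slab,

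$$\psi=-s+\sigma A_t,\qquad\sigma=1-\chi_t.$$

If $\sigma=0$, then $\partial_s\psi=-1$. So $\|y-\gamma_t(s)\|>\theta$.

Suppose that $\tau\ge\delta$. By (4.2) and (4.4), $2\le A_t'\le2A_t/\tau$. The point lies on a curve $s\mapsto(s,\gamma_t(s)+\theta R_t(s)e)$ with $\|e\|\le2$. This curve has speed at most $8$, and $\sigma$ is constant on it. Therefore $|\sigma A_t'-1|\le8\delta<1/2$, which implies $\sigma\le3/4$. Using (4.2) again,

$$\|\nabla_y\psi\|\ge\frac{\sigma A_t}{\theta R_t}\ge\frac{\tau}{4\theta(1+2\tau)}>\delta,$$

a contradiction. So $\tau<\delta$ and $\|y-c_{t-1}\|<3$.

In both cases, (4.1) shows that $\|y-c_a\|<\theta r_a$ for every proper ancestor $a$ of $t-1$. Only the terms of the nodes $t-1$ and $t$ can then contribute to $\nabla_y\psi$, where the term of the root is the last term of $\psi$. Both are radially nondecreasing, which gives the stated form. □

We now add the locks, using a new variable $z\in\mathbb R^d$. First, a shallow funnel at each turn pulls $y$ toward $c_t+z$. Put

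$$P_t(x)=-\int_x^\infty\min\{v,1,(2\theta r_t+4-v)_+\}\,dv,$$

$$\Phi(s,y,z)=\sum_{t=0}^N\chi\Big(\frac{4b|s-s_t|}{r_t}\Big)P_t(\|y-c_t-z\|).$$

The summands have disjoint supports in $s$, because $r_{t+1}\ge r_t/b$. Since $|P_t|\le r_t/10$, we have $|\Phi|=O(N)$, the gradient of $\Phi$ is $O(1)$-Lipschitz, and

$$|\partial_s\Phi|\le600,\qquad\|\nabla_y\Phi\|\le1,\qquad\nabla_z\Phi=-\nabla_y\Phi.\tag{4.5}$$

Second, a penalty forces $z$ close to the next direction. Split $z$ and $u_t$ into $K$ blocks $z_i,u_{t,i}\in\mathbb R^q$. Choose offsets $o_{t,i}\in\{\theta k/(8K):1\le k\le K\}$. With $X=(s,y)$ and $X_t=(s_t,c_t)$, define for $1\le t\le N$ and $1\le i\le K$

$$W_{t,i}=\sqrt K\|z_i-u_{t,i}\|-o_{t,i}-\tfrac1{100}(\|X-X_{t-1}\|-4)_+^2,$$

$$W=\max\Big\{0,\ \max_i(\sqrt K\|z_i\|-2),\ \max_{t,i}W_{t,i}\Big\}.$$

The function $W$ is $\frac1{50}$-weakly convex. Comparison with the piece $\sqrt K\|z_i\|-2$ shows that $W_{t,i}$ can be active only where $\|X-X_{t-1}\|<22$. At any point this happens for at most one $t$, and then $\|\nabla_XW_{t,i}\|\le0.36$. Thus $W$ is $2\sqrt K$-Lipschitz.

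A subgradient $\zeta$ of $W$ is a convex combination of gradients of active pieces. Let $\mu_i$ be the total weight of the pieces involving $z_i$, and let $\mu=\sum_i\mu_i$. If two such pieces are active, then $\|z_i\|\ge2\|u_{t,i}\|$, so their $z_i$-gradients form an angle of at most $30^\circ$. Hence $\|\zeta_z\|\ge0.8(K\sum_i\mu_i^2)^{1/2}\ge0.8\mu$, while $\|\zeta_X\|\le0.36\mu$. Consequently,

$$\|\zeta_X\|\le\tfrac12\|\zeta_z\|,\qquad\text{and}\qquad\|\zeta_z\|<0.8\ \Longrightarrow\ W=0.\tag{4.6}$$

Let $\overline W$ be the Moreau envelope of $W$ with $\alpha=1000K^2$. The hard function on $\mathbb R^{2d+1}$ is

$$\varphi=\psi+\eta\Phi+\overline W.$$

**Lemma 4.2.** *There is an absolute constant $C_1\ge1$ such that $\varphi$ is $C_1$-weakly convex, $\nabla\varphi$ is $C_1K^2$-Lipschitz, and $\varphi(0)-\inf\varphi\le C_1N$. The function $\varphi$ is coercive and semialgebraic. If $\|\nabla\varphi(s,y,z)\|\le\varepsilon_1:=\eta\theta/10$, then $\|y-c_N\|<2\theta r_N$.*

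*Proof.* Everything except the last claim follows from the estimates above and $W(0)\le1$. Let $Z=(s,y,z)$ satisfy $\|\nabla\varphi(Z)\|\le\varepsilon_1$. By (2.2), $\zeta=\nabla\overline W(Z)$ lies in $\partial W(Z')$ for some $Z'$ with $\|Z-Z'\|\le1/500$. By (4.5),

$$\|\zeta_z\|\le\eta\|\nabla_y\Phi\|+\varepsilon_1\le2\eta.$$

Then (4.6) gives $W(Z')=0$, so $\|z\|\le2.002$. It also gives $\|\nabla\psi\|\le\varepsilon_1+602\eta<\delta$. Let $t$ be as in Lemma 4.1(b). We must exclude $t\le N$.

Put $\xi=y-c_{t-1}-z$. We claim that $\|\xi\|\ge\theta/2$ and $\langle\nabla_y\psi,\xi\rangle\ge0$. If $\|y-c_{t-1}\|\ge3$, this follows from $\|z\|\le2.002$ and $\alpha'=0$.

Otherwise, the last term of each $W_{t,i}$ vanishes at $Z'$. Then $W(Z')=0$ gives $\|z-u_t\|\le\theta/8+1/500\le\theta/4$. By (4.3),

$$\|c_{t-1}+z-\gamma_t(s)\|\le\theta/4+6\delta\le\theta/2.$$

The claim now follows from $\|y-\gamma_t(s)\|>\theta$ and $\alpha=0$.

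At this point $\nabla_y\Phi=\min\{\|\xi\|,1\}\,\xi/\|\xi\|$. Therefore

$$\Big\langle\nabla_y\varphi,\frac{\xi}{\|\xi\|}\Big\rangle\ge\eta\|\nabla_y\Phi\|-\tfrac12\big(\eta\|\nabla_y\Phi\|+\varepsilon_1\big)\ge\frac{\eta\theta}4-\frac{\varepsilon_1}2>\varepsilon_1,$$

a contradiction. □

We call $(t,i)$ a *cell* and $(u_{t,i},o_{t,i})$ its *label*. Choose the labels independently and uniformly among their $\Lambda=2^qK$ possible values.

**Lemma 4.3.** *Suppose $2^{d/8}\ge KN^2$. With probability at least $2/3$, a deterministic method making at most $KN/100$ evaluations of $(\varphi,\nabla\varphi)$ returns a point with $\|y-c_N\|>3\theta r_N$.*

*Proof.* Treat the output as one more query. Since $N\ge2000$, there are at most $Q=KN/72$ queries. For $t\ge1$, let $H_t$ be the union of the three sets

$$\{s\ge s_{t-1},\ \|y-\gamma_t(s)\|\le3\theta R_t(s)\},\quad\{\|y-c_t-z\|\le3\theta r_t\},\quad\{\|y-c_t\|\le3\theta r_t\}.$$

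Near a point outside $H_t$, the tube and the funnel of node $t$ vanish. The pieces $W_{t+1,i}$ are inactive within distance $1$ of such a point.

*A simulated oracle.* Initially all cells are *open* and all nodes $t\ge1$ are *locked*. A *test* asks whether an open cell has a given label that has not yet been tested for it. The cell *closes*, and its label is disclosed, after one successful test or $\Lambda/2$ failed tests.

Given a query $(s,y,z)$, let $t$ be the first locked node. If there is none, answer truthfully. Otherwise, define the *height* of a label $(u,o)$ for the cell $(t,i)$ as $\sqrt K\|z_i-u\|-o$, and proceed as follows.

1. Test the untested labels of the open cells of $t$ in order of decreasing height, until a test succeeds or all these cells are closed.
2. After a success at height $h_*$, continue through the labels of open cells of $t$ with height at least $h_*-1/(250K)$.
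3. Answer with the function obtained by deleting the tubes and funnels of all locked nodes and the pieces $W_{a,i}$ of all open cells.
4. If at least $K/2$ cells of $t$ are closed, disclose its other labels, remove those cells from the open cells, and unlock $t$.

The answer uses only disclosed labels. It is correct if the query lies in no $H_a$ with $a$ locked. Indeed, by (2.2) it suffices to compare the two maxima on the ball of radius $1/(500K^{3/2})$ about the query. On that ball each height changes by at most $1/(500K)$. So any piece of node $t$ that remains open is dominated by the piece found in step 1. The pieces of later nodes are inactive there.

*Few cells close.* Given the simulated history, the labels of the open cells are independent, and each is uniform on its untested values. So every test succeeds with conditional probability between $1/\Lambda$ and $2/\Lambda$.

The offsets are spaced $1/(240K)$ apart. Hence step 2 tests at most $2^q$ labels per cell, and at most $\Lambda$ labels in all. The expected total number of successes is therefore at most $3Q$, and the expected number of tests is at most $3Q\Lambda$. It follows that tests close at most $9Q$ cells in expectation. Unlocking node $N$ requires tests to close $KN/2$ cells. By Markov's inequality, this has probability at most $1/4$.

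*Locked nodes are not hit.* Fix a query and a node $a$ that is locked when the query is made. Condition on the preceding history and on the labels of all other nodes. The query lies in $H_a$ only if $u_a$ lies in one of three fixed balls of radius $3\theta$.

Two sign vectors in such a ball differ in at most $9\theta^2d=d/100$ coordinates. By the entropy bound for Hamming balls, each ball contains at most $2^{d/8}$ of them. More than $K/2$ cells of $a$ are open, so each value of $u_a$ has probability at most $(2^{1-q})^{K/2}\le2^{-d/4}$. A union bound shows that some query hits a locked node with probability at most $3QN2^{-d/8}\le1/24$.

Outside these two events, the simulated run is the true run, and its output lies outside $H_N$. □

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Let $T=\rho\Delta/\varepsilon^2\ge C$, and let $K\ge1$ be an integer. If at least $5K+64\log_2T$ eigenvalues of $L$ are at least $2\rho K^2$, then $\mathcal N\ge cKT$. This holds even for smooth, coercive, semialgebraic objectives.*

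*Proof.* Choose the largest $J$ with $N\le(\varepsilon_1/C_1)^2T$. For $C$ large enough, $J\ge1$ and $N=\Omega(T)$. Put $q=\max\{2,\lceil32K^{-1}\log_2T\rceil\}$. Then $2d+1\le5K+64\log_2T$. Moreover $2^{d/16}\ge\max\{T^2,d\}$, so Lemma 4.3 applies.

Let $Ux\in\mathbb R^{2d+1}$ be the coordinates of $x$ along the first $2d+1$ orthonormal eigenvectors of $L$. Choose $A,\sigma>0$ with $AC_1/\sigma^2=\rho$ and $A\varepsilon_1/\sigma=\varepsilon$. Set $x^0=0$ and

$$f_1(x)=A\varphi(Ux/\sigma)+\tfrac\rho2\|Ux\|^2,\qquad f_2(x)=\tfrac\rho2\|x-U^TUx\|^2,$$

$$g(x)=(Ux,-Ux),\qquad h(v)=-\tfrac\rho2\sum_i\min\{v_i,0\}^2.$$

Then $h$ is concave and nondecreasing, $h(g(x))=-\frac\rho2\|Ux\|^2$, and (1.2) holds. The function $f_1$ is convex, and its gradient is $2\rho K^2$-Lipschitz with values in the span of the chosen eigenvectors. By the Baillon–Haddad theorem, $\nabla f_1$ is co-coercive with $L$. Also $F(0)-\inf F\le AC_1N\le\Delta$.

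Only $f_1$ depends on the labels. If $x$ is $\varepsilon$-stationary, then $Ux/\sigma$ lies within $\varepsilon_1/C_1\le1$ of a point where $\|\nabla\varphi\|\le\varepsilon_1$. By Lemma 4.2, its $y$-component lies within $3\theta r_N$ of $c_N$. By Lemma 4.3, a deterministic method with at most $KN/100$ evaluations achieves this with probability at most $1/3$. Averaging over the internal randomness, every randomized method with this budget has an instance on which it succeeds with probability at most $1/3$. □

Combining the two theorems gives the final result.

**Theorem 4.5.** *There is an absolute constant $C$ such that the following statements hold.*

(i) *For every $L$, if $\max\{C,\log(\lambda_1/\rho)\}\le T\le e^{\kappa/C}$, then $\mathcal N\asymp\kappa T$, and Algorithm 1 attains this order.*

(ii) *If $L=lI$ with $l\ge2\rho$, $T\ge\max\{C,\log(l/\rho)\}$ and $n\ge C\log T$, then $\mathcal N\asymp\min\{n,\sqrt{l/\rho}\}\,T$.*

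(iii) *Suppose $l\Delta/\varepsilon^2\ge C$ and $n\ge C\log(l\Delta/\varepsilon^2)$. Consider functions on $\mathbb R^n$ with $l$-Lipschitz gradient and initial gap at most $\Delta$. In the worst case, every randomized method needs $\Omega(l\Delta/\varepsilon^2)$ evaluations of the function and its gradient to find, with probability $1/2$, a point with gradient norm at most $\varepsilon$.*

*Proof.* In (i) and (ii), the sum in Theorem 3.4 is at most $\kappa T$, which gives the upper bounds.

For the lower bound in (i), a large $C$ ensures $\kappa\ge10$ and $64\log_2T\le\kappa/2$. By the minimality of $\kappa$, we have $\lambda_\kappa>\rho(\kappa-1)^2$. So Theorem 4.4 applies with $K=\lfloor\kappa/10\rfloor$.

In (ii), $\kappa=\min\{n,\lceil\sqrt{l/\rho}\,\rceil\}$, and we take $K=\lfloor\min\{n/10,\sqrt{l/(2\rho)}\}\rfloor$.

For (iii), take $K=1$, $\rho=l$ and $L=2lI$. The objective $F$ in the proof of Theorem 4.4 then has an $l$-Lipschitz gradient, and it differs from $f_1$ by a known function. □

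## 5. Conclusion

In the range (1.3), the cost of problem (1.1) depends on the co-coerciveness matrix, up to constants, only through the integer $\kappa$. Steps of GPL-IRL1, taken from points chosen by a regularized inscribed ellipsoid, attain this cost, and no randomized method does better by more than a constant factor.

We have not determined the complexity for $T>e^{\kappa/C}$ in general. Some restriction of this kind is to be expected, since smooth problems in the plane need only $O(1/\varepsilon)$ evaluations [12]. We have also not shown that the additive term in Theorem 3.4 is necessary. Finally, our constants are large and the auxiliary convex problems are assumed to be solved exactly, so we make no claim about running time.
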